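# A SHORT PROOF OF THE LOGMOID-1 APPROXIMATION THEOREM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Logmoid-1 activation $g(x)=x\ln(1+\mathrm{sigmoid}(x))$ generates a quasi-interpolation network operator on $[-1,1]$. The main theorem of the LAU paper (Anonymous) bounds its error. We give a short proof of that theorem, with the same kernel, constants and range of parameters, starting from the formula for $g$. The idea is that the operator is a multiple of one local average of the target function, up to a small remainder. We need none of the five kernel properties listed in the LAU paper. This also avoids a gap, because the partition of unity asserted there holds only approximately.

## 1 INTRODUCTION

Quasi-interpolation gives an explicit way to approximate a function by a network. One builds a bell-shaped kernel $\Phi$ from the activation function and uses samples of the target as output weights. The LAU paper does this for Logmoid-1 and obtains an operator $G_n$. Its main result, Theorem 1, is

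$$|f(x)-G_n(f,x)|\le w(f,n^{-\alpha})+\Big(8e^{-\frac12n^{1-\alpha}}+\frac4e\Big)\|f\|_\infty ,$$

where $w$ is the modulus of continuity.

To prepare for this estimate, that paper asserts five properties of $\Phi$: positivity, two partition-of-unity identities, unimodality and a pointwise exponential majorant. Their verification is left to the reader. We show that the theorem follows from much less. Our contributions are the following.

1. From one formula for $g''$, we split $\Phi$ into a nonnegative local part and a small remainder.
2. We deduce the theorem from this splitting by the triangle inequality. There is no tail series depending on $n$ and no separate estimate at the endpoints.
3. We observe that the translates of $\Phi$ do not sum exactly to one, so a proof for this kernel cannot rely on that identity.

Section 2 reviews the earlier methods. Section 3 gives the splitting, the theorem and two examples, and Section 4 concludes. The whole proof consists of Proposition 1 and Appendix A.

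## 2 RELATED WORKS

### 2.1 NEURAL NETWORK OPERATORS

Operators with bell-shaped kernels go back to Cardaliaguet & Euvrard (1992). Chen & Cao (2009) treated the logistic function, and Anastassiou (2011) the hyperbolic tangent. Costarelli & Spigler (2013) studied a general class of sigmoidal functions.

The usual proof of a bound involving $w(f,n^{-\alpha})$ expands $f(x)$ by a nonnegative partition of unity. It separates the nodes at distance $n^{-\alpha}$ from $x$, sums a majorant over the distant nodes, and accounts for the nodes missing beyond the endpoints. The five properties in the LAU paper are the inputs for this argument. The appendices of that paper were not available to us, so our comparison is with this standard route. We know of no other proof for the Logmoid-1 kernel. The activation $g$ itself is the Logish function of Zhu et al. (2021).

### 2.2 B-SPLINES

A second difference is the average of the second derivative against the hat function, and the integer translates of the hat function sum to one. These are the simplest cases of classical B-spline identities (Curry & Schoenberg, 1966). Acu & Raşa (2026) use related averaging to construct network kernels with an exact partition of unity. We apply the two identities separately to the positive and negative parts of $g''$.

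## 3 LOGMOID-1 APPROXIMATION

### 3.1 SPLITTING THE BELL-SHAPED FUNCTION

We first recall the kernel. Let

$$\sigma(x)=\frac1{1+e^{-x}},\qquad g(x)=x\ln(1+\sigma(x)),\qquad \psi(x)=g(x+1)-2g(x)+g(x-1).$$

Then $\Phi=\Psi/\xi$, where

$$\Psi(x)=\begin{cases}-\lambda\psi(x), & x\le T_2,\\ \lambda(\psi(x)+2|Y_2|), & T_2<x<T_0,\\ \psi(x)+2|Y_1|, & T_0\le x<T_1,\\ -\psi(x), & x\ge T_1.\end{cases}\tag{1}$$

The constants are $\xi=1.1918$, $\lambda=0.934$, $T_0=-0.2536$, $T_1=3.5025$, $T_2=-3.7326$, $Y_1=-0.0181$ and $Y_2=-0.0307$. We write $u^{\pm}=\max(\pm u,0)$.

**Proposition 1** *There is a decomposition $\Phi=P+E$ such that, for every $t\in\mathbb R$,*

(1) *$P$ is nonnegative, vanishes outside $(-4,4)$, and satisfies $\sum_{k\in\mathbb Z}P(t-k)\le\frac54$;*

(2) *$\sum_{k\in\mathbb Z}|E(t-k)|\le\frac14$.*

*Proof.* Put $D(x)=3+2e^x+e^{-x}$. Differentiation gives

$$g'=\ln(1+\sigma)+\frac xD,\qquad g''=\frac{2D-xD'}{D^2}=\frac{6+2(2-x)e^x+(2+x)e^{-x}}{D^2}.\tag{2}$$

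Since $|D'|\le D$ and $D\ge e^{|x|}$, we have $(g'')^-\le(|x|-2)^+e^{-|x|}$. Hence $\int_{\mathbb R}(g'')^-\le2e^{-2}$. The limits of $g'$ at $-\infty$ and $+\infty$ are $0$ and $\ln2$, so $\int_{\mathbb R}(g'')^+\le\ln2+2e^{-2}$.

Let $\Lambda(x)=(1-|x|)^+$. Integration by parts gives $\psi=\Lambda*g''$, so $\psi^\pm\le\Lambda*(g'')^\pm$. As the integer translates of $\Lambda$ sum to one,

$$\sum_k\psi^+(t-k)\le\ln2+2e^{-2}<0.97,\qquad \sum_k\psi^-(t-k)\le2e^{-2}<0.28.\tag{3}$$

Next, $(2+y)e^{-y}\le2$ for $y\ge0$. The last numerator in Eq.(2) is therefore at most $8-e^{2.5}<0$ for $x\ge2.5$, and at most $10-0.7e^{2.7}<0$ for $x\le-2.7$. Thus $\psi=\Lambda*g''$ is negative outside $(-3.7,3.5)$, and in particular outside $I=(T_2,T_1)$.

Define $P=\Phi^+\mathbf 1_I$ and $E=\Phi-P$. On $I$, Eq.(1) has the form $\Psi=c(\psi+b)$ with $0<c\le1$ and $0\le b\le\frac1{16}$. Outside $I$ it gives $|\Psi|\le|\psi|=\psi^-$. Consequently

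$$\xi P\le\psi^++\tfrac1{16}\mathbf 1_I,\qquad \xi|E|\le\psi^- .$$

The interval $I\subset(-4,4)$ contains at most eight of the points $t-k$. By Eq.(3), the two required sums are at most $(0.97+0.5)/\xi<\frac54$ and $0.28/\xi<\frac14$. ∎

The proof does not depend on how the constants were rounded. It uses only $-4\le T_2\le-3.7$, $3.5\le T_1\le4$, $0<\lambda\le1$, $|Y_i|\le\frac1{32}$ and $\xi\ge1.18$.

### 3.2 APPROXIMATION ERRORS

For $f\in\mathcal C[-1,1]$, let $\|f\|_\infty$ be the uniform norm and let

$$w(f,\delta)=\max\{|f(x)-f(y)|:\ x,y\in[-1,1],\ |x-y|\le\delta\}.$$

The operator, written $G_{Logmoid-1}$ in the LAU paper, is

$$G_n(f,x)=\sum_{k=-n}^nf\Big(\frac kn\Big)\Phi(nx-k).\tag{4}$$

**Theorem 1** (Anonymous, Theorem 1) *For every $f\in\mathcal C[-1,1]$, integer $n\ge1$, $0<\alpha\le1$ and $x\in[-1,1]$,*

$$|f(x)-G_n(f,x)|\le w\Big(f,\frac1{n^\alpha}\Big)+\Big(8e^{-\frac12n^{1-\alpha}}+\frac4e\Big)\|f\|_\infty .$$

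The reason is that $P$ contributes a local average of $f$ multiplied by a number in $[0,\frac54]$. The term $\frac4e\|f\|_\infty$ absorbs both the deviation of this number from one and the contribution of $E$. The exponential term is needed only when the averaging radius $4/n$ exceeds $n^{-\alpha}$. Appendix A gives the proof.

Two examples with $f\equiv1$ clarify the scope of the theorem. They are computed in Appendix B and are not used in the proof.

**At an endpoint.** We have $\lim_n G_n(1,1)\approx0.563$. So some non-vanishing term in the bound is necessary, and Theorem 1 should not be read as a statement of uniform convergence.

**At the centre.** We have $\lim_n G_n(1,0)=\sum_{k\in\mathbb Z}\Phi(k)\approx1.00055$. So the partition of unity in Proposition 1 of the LAU paper is not exact. Theorem 2 of that paper, a companion bound for the sum over all $k\in\mathbb Z$, omits the term $4/e$. With the printed constants, that bound fails for $f\equiv1$, $x=0$, $\alpha=\frac12$ and large $n$. Our proof shows that Theorem 1 is unaffected.

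## 4 CONCLUSIONS

We have proved the Logmoid-1 error bound as stated, including every kernel estimate it needs. Two facts about the activation suffice: $g''$ is negative outside a short interval, and its positive and negative parts have small integrals. Positivity, unimodality, a partition of unity and a pointwise majorant for $\Phi$ can all be dropped.

## REFERENCES

Ana-Maria Acu and Ioan Raşa. Neural network operators, shape properties, iteration and associated Markov chains. *arXiv:2611.36527*, 2026.

George A. Anastassiou. Univariate hyperbolic tangent neural network approximation. *Mathematical and Computer Modelling*, 53(5–6):1111–1132, 2011.

Anonymous. LAU: A novel two-parameter learnable Logmoid Activation Unit. Manuscript under double-blind review.

Pierre Cardaliaguet and Guillaume Euvrard. Approximation of a function and its derivative with a neural network. *Neural Networks*, 5(2):207–220, 1992.

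Zhixiang Chen and Feilong Cao. The approximation operators with sigmoidal functions. *Computers & Mathematics with Applications*, 58(4):758–765, 2009.

Danilo Costarelli and Renato Spigler. Approximation results for neural network operators activated by sigmoidal functions. *Neural Networks*, 44:101–106, 2013.

Haskell B. Curry and Isaac J. Schoenberg. On Pólya frequency functions IV: The fundamental spline functions and their limits. *Journal d'Analyse Mathématique*, 17:71–107, 1966.

Hegui Zhu, Huimin Zeng, Jinhai Liu, and Xiangde Zhang. Logish: A new nonlinear nonmonotonic activation function for convolutional neural network. *Neurocomputing*, 458:490–499, 2021.

## A PROOF OF THEOREM 1

Put $M=\|f\|_\infty$ and $A=\sum_{k=-n}^nP(nx-k)$. Let $m$ be the weighted mean of the samples $f(k/n)$, $|k|\le n$, with weights $P(nx-k)$. If $A=0$, take $m=f(x)$. Proposition 1 gives

$$0\le A\le\tfrac54,\qquad |m|\le M,\qquad |f(x)-m|\le w\big(f,\tfrac4n\big),\qquad |G_n(f,x)-Am|\le\tfrac14M .$$

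If $n^{1-\alpha}\ge4$, then $4/n\le n^{-\alpha}$. Since $|1-A|\le1$,

$$|f(x)-G_n(f,x)|\le|f(x)-m|+|1-A|\,|m|+\tfrac14M\le w(f,n^{-\alpha})+\tfrac54M ,$$

and $\frac54<\frac4e$.

If $n^{1-\alpha}<4$, then

$$|f(x)-G_n(f,x)|\le M+AM+\tfrac14M\le\tfrac52M ,$$

and $\frac52<8e^{-2}+\frac4e<8e^{-\frac12n^{1-\alpha}}+\frac4e$. ∎

## B COMPUTATIONS FOR THE EXAMPLES

Let $\Delta(x)=g(x+1)-g(x)$. Then $\psi(x)=\Delta(x)-\Delta(x-1)$, and $\Delta$ has limits $0$ and $\ln2$ at $-\infty$ and $+\infty$. The sum over each branch of Eq.(1) telescopes. Using $\Delta(3)\approx0.729008$, $\Delta(-1)\approx0.238183$ and $\Delta(-4)\approx-0.067701$, we get

$$\sum_{k\ge0}\Psi(k)=2\Delta(3)-\Delta(-1)-\ln2+8|Y_1|\approx0.67149,$$

$$\sum_{k<0}\Psi(k)=\lambda\big(\Delta(-1)-2\Delta(-4)+6|Y_2|\big)\approx0.52097,$$

each with error less than $10^{-5}$. Dividing the first sum by $\xi$ gives the endpoint value. Dividing the total, approximately $1.19246$, by $\xi$ gives the central value. The same telescoping gives $\sum_k\Psi(k+\frac12)\approx1.19161$, so no other choice of $\xi$ yields a partition of unity.
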